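# Expurgated Delsarte-Goethals Frames Are Order-Optimal in the Worst Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—A code with a few low-weight codewords can often be repaired by expurgation. This paper proves a counterpart for sensing matrices. Extended Delsarte-Goethals frames with $M$ rows contain Dirac combs, which limit worst-case recovery to sparsity $O(\sqrt M)$. Fix $\epsilon>0$, and keep $N$ columns at random from any dictionary with at least $N^{1+\epsilon}$ unit columns and coherence at most $\mu$, where $N\mu^2\ge2$. We show that with probability at least $1-1/N$, basis pursuit stably recovers every vector whose sparsity is at most a constant times $1/(\mu^2\log(N\mu^2))$. For Delsarte-Goethals frames of fixed order and $N\ge2M$, this is the Gaussian order $M/\log(N/M)$, which is best possible. The matrices can be chosen so that they are applied in $O(N^{1+\epsilon}\log M)$ operations. For a union of up to $c\log M/\log\log M$ bases of the Kerdock frame, we also give a deterministic rule. It deletes a vanishing fraction of the columns and yields exact recovery of every $M^{1-\xi}$-sparse vector, for any fixed $\xi>0$ and a suitable $c=c(\xi)$.**

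## I. Introduction

Compressed sensing (CS) asks for a sparse or nearly sparse vector $\alpha\in\mathbb C^N$ to be recovered from $f=\Phi\alpha+e$, where $\Phi$ has $M\ll N$ rows and $e$ is noise. Two kinds of guarantee have been studied.

**Worst-case CS [2]:** One matrix must serve *every* $k$-sparse vector. Gaussian matrices do so stably for $k$ of order $M/\log(N/M)$, and no matrix does better [3], [4]. Coherence alone certifies only $k=O(\sqrt M)$. Explicit restricted isometries reach $M^{1/2+\epsilon_0}$ [5] and, more recently, $M^{2/3-o(1)}$ [6]. Some random matrices with fast transforms are known to attain the Gaussian order for $k$ up to about $\sqrt N$ [7], [8]. Random rows of the Walsh matrix lose a logarithmic factor [9].

**Average-case CS [10]–[13]:** Here the support is random, and the matrix must serve *most* sparse vectors. Tight frames with coherence $O(M^{-1/2})$ then allow $k$ of order $M/\log N$. Jafarpour, Duarte and Calderbank [1] showed that the gap between the two guarantees is real for the extended Delsarte-Goethals frames (EDGFs). Indicators of self-dual codes act as Dirac combs and give null vectors with $O(\sqrt M)$ nonzero entries.

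The argument of [1] treats the spark as a minimum distance. When a code has a poor minimum distance but good typical behavior, a classical remedy is to expurgate it [14]. We show that discarding columns closes the gap between the two guarantees. There are three results.

(i) Keep $N$ random columns from a dictionary with at least $N^{1+\epsilon}$ unit columns and coherence at most $\mu$, where $N\mu^2\ge2$. With high probability the resulting matrix $\Phi_X$ satisfies
$$\|\Phi_Xh\|_2\ge(1-\eta)\|h\|_2-C(\epsilon,\eta)\,\mu\sqrt{\log(N\mu^2)}\,\|h\|_1\quad\text{for all }h.$$
No tightness or moment assumption is needed (Theorem 4.1).

(ii) For an EDGF of fixed order and $N\ge 2M$, this gives stable worst-case recovery at the optimal order $M/\log(N/M)$, with multiplication in time $O(N^{1+\epsilon}\log M)$ (Theorem 5.1). The sparsity is linear in $M$ when $N=O(M)$. The inequality in (i) can fail if a constant fraction of the columns is kept (Proposition 5.1).

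(iii) For a union of at most $c(\xi)\log M/\log\log M$ Kerdock bases, an explicit set of $o(N)$ columns can be deleted so that all $M^{1-\xi}$-sparse vectors are recovered exactly (Theorem 6.2).

The closest earlier results concern matrices with independent columns. With subexponential marginals, these are restricted isometries when $M\gtrsim k\log^2(N/k)$ [15]. With more than four bounded moments, the known order is linear at bounded redundancy but loses a power of $N/M$ in general [16]. Neither result follows from coherence, and neither gives (ii). Sampling *rows* from designs or unbiased bases gives $M\approx k\log N$ [17]. We know of no earlier matrices that attain the optimal order for the $\ell_2/\ell_1$ guarantee at all polynomial redundancies and have almost linear multiplication time.

Our main tool is a sampling inequality. It combines the relative-entropy analysis of multiplicative updates [18] with a PAC-Bayesian change of measure [19]. Entropic descent was recently applied to row-sampled orthonormal systems in [20], which suggested its use here. We also use decoupling as in [21].

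Section II gives the background. Section III proves the sampling inequality, and Section IV derives (i) from it. Sections V and VI prove (ii) and (iii). Section VII concludes.

## II. Background and Notation

### A. Worst-case Compressed Sensing

Logarithms are natural unless a base is shown, and $t_+=\max(t,0)$. The letter $C$ denotes an absolute constant that may change from line to line, unless a dependence is stated. The coherence of a matrix with unit columns $\varphi_u$ is $\max_{u\ne v}|\langle\varphi_u,\varphi_v\rangle|$. We write $\sigma_k(\alpha)$ for the $\ell_1$ distance from $\alpha$ to the $k$-sparse vectors. Given $\tau\ge\|e\|_2$, basis pursuit returns a minimizer $\hat\alpha$ of $\|x\|_1$ subject to $\|\Phi x-f\|_2\le\tau$.

The next lemma is standard. Its hypothesis has the form known for Gaussian matrices [22].

*Lemma 2.1:* Suppose that $\|\Phi h\|_2\ge\frac12\|h\|_2-\kappa\|h\|_1$ for all $h$, and let $1\le k\le1/(64\kappa^2)$. Then for all $\alpha$ and all $e$ with $\|e\|_2\le\tau$,
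$$\|\hat\alpha-\alpha\|_2\le8\tau+\sigma_k(\alpha)/\sqrt k.\tag{1}$$

*Proof:* Put $h=\hat\alpha-\alpha$, so that $\|\Phi h\|_2\le2\tau$. The inequality $\|\hat\alpha\|_1\le\|\alpha\|_1$ gives $\|h\|_1\le2\sqrt k\|h\|_2+2\sigma_k(\alpha)$. Hence $2\tau\ge\frac14\|h\|_2-\sigma_k(\alpha)/(4\sqrt k)$. ■

*Theorem 2.1 (Garnaev and Gluskin [4]):* There is an absolute $c>0$ such that every $M\times N$ matrix with $M<N$ has a null vector $h\ne0$ with
$$\|h\|_2\ge c\min\Big\{1,\sqrt{\log(eN/M)/M}\Big\}\|h\|_1.$$

The complex case follows from the real one by identifying $\mathbb C^N$ with $\mathbb R^{2N}$.

### B. Delsarte-Goethals Frames

Let $m$ be odd, $M=2^m$ and $0\le r<(m-1)/2$. The Delsarte-Goethals set $DG(m,r)$ consists of $M^{r+1}$ binary symmetric $m\times m$ matrices. Each $P$ in this set gives an orthonormal basis
$$\varphi_{P,b}(x)=M^{-1/2}\,\mathrm i^{\,x^\top Px+2b^\top x},\qquad x,b\in\mathbb F_2^m,$$
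where the exponent is read modulo 4. This basis is a diagonal matrix times the Hadamard matrix. The EDGF of order $r$ is the union of these bases and the standard basis. It has $M^{r+2}+M$ columns and coherence at most $2^r/\sqrt M$ [1], [13].

The case $r=0$ is the Kerdock frame. There the difference of any two distinct matrices $P$ is nonsingular over $\mathbb F_2$. We will use the identity
$$(x\oplus y)^\top P(x\oplus y)\equiv x^\top Px+y^\top Py+2x^\top Py\pmod4.\tag{2}$$

## III. A Sampling Inequality

Let $\Omega$ be the disjoint union of $N$ sets $\Omega_1,\dots,\Omega_N$, each of size $Q$. Let $X_i$ be uniform on $\Omega_i$, independently for $i\in[N]$. Fix $0<\gamma\le1$ and put $s=2+2\gamma$. For $f:\Omega\to\mathbb C$ and $\lambda>0$, define
$$E_\lambda(f)=\frac1{Q\lambda^{2\gamma}}\sum_{u\in\Omega}(|f(u)|-\lambda)_+^{s}.$$

We bound the large values of $f$ on the sample in terms of $E_\lambda(f)$. Because $s$ exceeds 2, no factor $\log N$ appears. Relative entropy is denoted by $D(q\|\nu)$.

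*Theorem 3.1:* Let $g_a:\Omega\to[-1,1]$ be functions indexed by a finite set, and let $\nu$ be a positive probability vector on that set. For a probability vector $q$, write $f_q=\sum_aq_ag_a$. Let $\lambda\ge1/N$ and $K\ge\max\{4,N\lambda^2\}$. With probability at least $1-N^{-2}$, every $q$ satisfies
$$\sum_{i=1}^N\big(f_q(X_i)-4\lambda\big)_+^2\le\frac C\gamma\Big(1+D(q\|\nu)+K^\gamma E_\lambda(f_q)\Big).$$

*Proof:* We may assume $\lambda\le1$. Put $\lambda_j=2^j\lambda$ and $K_j=4^jK$ for $0\le j\le J$, where $J$ is the last index with $\lambda_J\le1$. There are at most $N$ levels, and $N\lambda_j^2\le K_j$.

*Step 1: Records.* A *move* consists of a sign $\sigma=\pm1$ and either an index $i\in[N]$ or an element $u\in\Omega$. Its *point* $x$ is $X_i$ in the first case and $u$ in the second. Give the moves of the first kind mass $\pi=1/(4N)$ each, and those of the second kind mass $\pi=1/(4NQ)$ each. The total mass is 1.

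A *record* $d$ of level $j$ is a list of finite sequences of moves $d_J,\dots,d_j$, with lengths $n_J,\dots,n_j$. The weights
$$\mathsf P_j(d)=\prod_{l=j}^J\Big(2^{-n_l-1}\prod_{\text{moves in }d_l}\pi\Big)$$
sum to 1. A record defines a probability vector and a set,
$$q^d_a\propto\nu_a\exp\Big(\sum_{l=j}^J\lambda_l\sum_{(x,\sigma)\in d_l}\sigma g_a(x)\Big),\qquad A_d=\{u:f_{q^d}(u)>3\lambda_j\}.$$

Let $I_d\subseteq[N]$ be the set of indices that occur in $d$, and let $Y_d=\#\{i\notin I_d:X_i\in A_d\}$. Put
$$Z_d=Y_d\,\gamma\log K_j-K_j^\gamma|A_d|/Q.$$
The set $A_d$ depends only on $(X_i)_{i\in I_d}$. Conditionally on these variables,
$$\mathbb E\,K_j^{\gamma Y_d}=\prod_{i\notin I_d}\Big(1+(K_j^\gamma-1)\frac{|A_d\cap\Omega_i|}Q\Big)\le\exp\big(K_j^\gamma|A_d|/Q\big).$$
Thus $\mathbb Ee^{Z_d}\le1$. By Markov's inequality, with probability at least $1-N^{-2}$,
$$\sum_d\mathsf P_j(d)e^{Z_d}\le N^3\quad\text{for every level }j.\tag{3}$$
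Fix a sample for which (3) holds. Fix $q$, and write $f=f_q$.

*Step 2: A random record that approximates $f$.* Start with the empty record, for which $q^d=\nu$. Treat the levels in the order $J,J-1,\dots,0$. At level $j$, call a move *improving* if
$$\sigma\big(f(x)-f_{q^d}(x)\big)>\lambda_j.$$
While the improving moves have total mass at least $K_j^{-3}$, draw one from $\pi$ conditioned on being improving, and append it to $d_j$. Then pass to the next level.

Appending such a move changes $D(q\|q^d)$ by
$$-\sigma\lambda_jf(x)+\log\sum_aq_a^de^{\sigma\lambda_jg_a(x)}\le-\sigma\lambda_j\big(f(x)-f_{q^d}(x)\big)+\frac{\lambda_j^2}2\le-\frac{\lambda_j^2}2.$$
The first inequality is Hoeffding's lemma. Relative entropy is nonnegative, so the procedure stops, and always
$$\sum_{l=0}^Jn_l\lambda_l^2\le2D(q\|\nu).\tag{4}$$

Let $\mathsf R_j$ be the law of the record at the end of level $j$, and let $\bar n_l$ be the mean of $n_l$. By construction,
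$$\mathsf R_j(d)/\mathsf P_j(d)\le\prod_{l\ge j}2(2K_l^3)^{n_l}.$$
Jensen's inequality and (3) therefore give
$$\mathbb E_{\mathsf R_j}Z_d\le3\log N+\sum_{l\ge j}\big(\log2+\bar n_l\log(2K_l^3)\big).\tag{5}$$

*Step 3: Level sets.* Let
$$a_j=\#\{i:f(X_i)>4\lambda_j\},\qquad a_j'=\#\{u:f(u)>2\lambda_j\}.$$
At the end of level $j$, the difference $|f-f_{q^d}|$ exceeds $\lambda_j$ at fewer than $4NK_j^{-3}$ sample points. It does so at fewer than $4NQK_j^{-3}$ elements of $\Omega$. Hence
$$a_j\le Y_d+\sum_{l\ge j}n_l+4NK_j^{-3},\qquad|A_d|\le a_j'+4NQK_j^{-3}.$$
Average over $\mathsf R_j$ and apply (5). Since $\log K_j\ge1$ and $\log(2K_l^3)\le4(l-j+1)\log K_j$, we obtain
$$\gamma a_j\le\frac{K_j^\gamma a_j'}Q+\frac{8N}{K_j^2}+\frac{3\log N}{\log K_j}+\sum_{l\ge j}\big(1+5(l-j+1)\bar n_l\big).$$

Multiply by $\lambda_j^2$ and sum over $j$. The four terms contribute as follows.

- If $2\lambda_j<f(u)$, then $\lambda_j<f(u)-\lambda$. Summing a geometric series for each $u$, the first term gives at most $\frac43K^\gamma E_\lambda(f)$.
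- The second gives at most $8\sum_jK_j^{-1}\le C$.
- Since $N\le K_j/\lambda_j^2$, the third gives at most $3\sum_j\lambda_j^2(1+\log\lambda_j^{-2})\le C$.
- Since $\sum_{t\ge0}(t+1)4^{-t}<2$, the last gives at most $2+20D(q\|\nu)$, by (4).

Finally, $\sum_i(f(X_i)-4\lambda)_+^2\le64\sum_j\lambda_j^2a_j$, because $f\le1$. ■

For a positive probability vector $\nu$ on $\Omega$ and $w\in\mathbb C^\Omega$, let $\|w\|_\nu$ be the norm of the function $w/\nu$ in $L^{4/3}(\nu)$.

*Corollary 3.1:* Let $G$ be a complex $\Omega\times\Omega$ matrix whose entries have modulus at most $\mu$. Let $\ell,\theta>0$ and $K\ge4$ satisfy
$$1/N\le\theta/(2\mu\ell)\le\sqrt{K/N}.$$
With probability at least $1-N^{-2}$, every $w$ with $\|w\|_1\le\ell$ and $\|w\|_\nu\le K\ell$ satisfies
$$\sum_{i=1}^N\big(|(Gw)_{X_i}|-6\theta\big)_+^2\le\frac C\gamma\Big(\mu^2\ell^2\log K+K^\gamma E_\theta(Gw)\Big).\tag{6}$$

*Proof:* Use the index set $\Omega\times\{\pm1,\pm\mathrm i\}$, with
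$$g_{v,\omega}(u)=\operatorname{Re}(\omega G_{uv})/\mu,\qquad\nu'_{v,\omega}=\nu_v/4.$$
The numbers $(\operatorname{Re}\bar\omega w_v)_+/(2\ell)$ sum to at most 1. Add a multiple of $\nu'$ to make them a probability vector $q$. The added part cancels in $f_q$, so $f_q=\operatorname{Re}(Gw)/(2\mu\ell)$.

The $L^{4/3}(\nu')$ norm of $q/\nu'$ is at most $1+2K$. By Jensen's inequality, $D(q\|\nu')\le4\log(1+2K)$. Apply Theorem 3.1 with $\lambda=\theta/(2\mu\ell)$ to the four vectors $\omega w$. Then use $|t|\le\sqrt2\max_\omega\operatorname{Re}(\omega t)$ and $4\sqrt2<6$. ■

## IV. The Null Space of Expurgated Frames

We write $\Phi_X$ for the submatrix of $\Phi$ formed by the columns in $X$.

*Theorem 4.1:* For $0<\epsilon,\eta<1$ there is a constant $C(\epsilon,\eta)$ with the following property. Let $\Phi$ have at least $N^{1+\epsilon}$ unit columns and coherence at most $\mu$, where $\rho:=N\mu^2\ge2$. Let $X$ be a uniformly random set of $N$ columns. With probability at least $1-1/N$,
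$$\|\Phi_Xh\|_2\ge(1-\eta)\|h\|_2-C(\epsilon,\eta)\,\mu\sqrt{\log\rho}\,\|h\|_1\quad\text{for all }h\in\mathbb C^N.\tag{7}$$

The idea is simplest for a null vector $h$ of $\Phi_X$. Let $G=\Phi^\dagger\Phi-I$. Then $Gh=-h$, so all the large values of $Gh$ fall on the random set $X$, which Corollary 3.1 makes unlikely. To treat every $h$, we first subtract a correction that is spread over the whole dictionary.

*Proof:* Note that $\|h\|_1\ge\|h\|_2$ and $\mu\ge N^{-1/2}$. After enlarging the constant, (7) is therefore trivial if $\mu>1$ or if $N$ is bounded in terms of $\epsilon$ and $\eta$. Assume that $\mu\le1$ and that $N$ is large.

Let $Q=\lfloor N^\epsilon\rfloor$. A uniform set $X$ is obtained by choosing $N$ disjoint groups $\Omega_i$ of $Q$ columns at random, and then one column $X_i$ from each group. Fix the groups and restrict $\Phi$ to their union $\Omega$. The matrix $G=\Phi^\dagger\Phi-I$ has zero diagonal, and its entries have modulus at most $\mu$.

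Put $\gamma=\epsilon/10$ and $s=2+2\gamma$. Let $A\ge20$ be a constant, to be chosen in terms of $\epsilon$ and $\eta$, and set
$$\lambda=A\mu\sqrt{\log\rho},\qquad K=(A\rho)^4,\qquad\beta=AK^\gamma,\qquad\delta=\frac\beta{Q\lambda^{2\gamma}}.$$
Then
$$\lambda\ge2\mu\ge N^{-1/2},\qquad1\le\beta\le A^2\rho,\qquad\delta\le2A^2N^{-\epsilon/2}\le1.$$

*Step 1: The good event.* For $T\subseteq[N]$, define a probability vector $\nu^T$ on $\Omega$ as follows. Give mass $1/(2NQ)$ to every element. Then add mass $1/(2N)$ to one element of each group: to $X_i$ if $i\notin T$, and to a fixed element if $i\in T$.

Take $\ell=1/\lambda$ and $\theta=2\lambda$. Then $\theta/(2\mu\ell)=A^2\mu\log\rho$, which lies between $1/N$ and $\sqrt{K/N}$. Call $T$ *good* if (6), with the sum restricted to $i\in T$, holds for all $w$ with $\|w\|_1\le\ell$ and $\|w\|_{\nu^T}\le K\ell$.

For a fixed $T$, condition on $(X_i)_{i\notin T}$, which determines $\nu^T$. Apply Corollary 3.1 to $(X_i)_{i\in T}$ together with fresh copies of the other variables. This shows that $T$ is bad with probability at most $N^{-2}$. By Markov's inequality, with probability at least $1-1/N$, at most a fraction $1/N$ of all sets $T$ are bad. Fix such a sample.

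Regard $h$ as a vector on $\Omega$ supported on $X$. It suffices to prove $\|\Phi h\|_2^2\ge1-\eta$ under the assumptions
$$\|h\|_2=1,\qquad\|h\|_1\le\frac\eta{100\lambda},\qquad\|\Phi h\|_2\le1.$$
Indeed, (7) then holds with $C(\epsilon,\eta)\ge100A/\eta$, because its right side is negative for every unit vector of larger $\ell_1$ norm.

*Step 2: The correction.* Let $z$ minimize the continuously differentiable, coercive function
$$\tfrac12\|z-\Phi h\|_2^2+\tfrac\beta sE_\lambda(\Phi^\dagger z).$$
Put $y=\Phi^\dagger z$ and $t_u=(|y_u|-\lambda)_+$. The gradient vanishes at $z$, so
$$z=\Phi(h-\tilde h),\qquad\tilde h_u=\delta\,t_u^{s-1}\,y_u/|y_u|,$$
where $\tilde h_u=0$ if $t_u=0$. Taking the inner product with $z$ gives
$$\operatorname{Re}\langle z,\Phi h\rangle-\|z\|_2^2=\sum_u|y_u||\tilde h_u|=\lambda\|\tilde h\|_1+\delta\sum_ut_u^s.$$
The right side is nonnegative, so $\|z\|_2\le\|\Phi h\|_2\le1$ and $t_u\le1$. The left side is at most $\|z\|_2-\|z\|_2^2\le1/4$. Consequently,
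$$\|\tilde h\|_1\le\frac1{4\lambda},\qquad\beta E_\lambda(y)=\delta\sum_ut_u^s\le\frac14,\qquad|\tilde h_u|\le t_u,\qquad\|\tilde h\|_2^2\le\delta.\tag{8}$$

Let $w=h-\tilde h$. Then $Gw=y-h+\tilde h$. Pairing this with $h$ and using (8) gives
$$1\le\|\Phi h\|_2^2+\sqrt\delta+|\langle h,Gw\rangle|.\tag{9}$$
It remains to show that the last term is small.

*Step 3: Decoupling.* Let $T$ be a uniformly random subset of $[N]$. Let $h^T$ be the restriction of $h$ to $\{X_i:i\in T\}$, and put
$$w^T=2(h-h^T)-\tilde h.$$
Since $G$ has zero diagonal,
$$\langle h,Gw\rangle=2\,\mathbb E_T\langle h^T,Gw^T\rangle.\tag{10}$$

We check that $w^T$ meets the conditions of Step 1. By (8), $\|w^T\|_1\le\ell$. Since $L^{4/3}(\nu^T)$ norms are at most $L^2(\nu^T)$ norms, $\|h-h^T\|_{\nu^T}\le\sqrt{2N}$.

For $\tilde h$, use instead the conjugate exponent $s'=s/(s-1)\ge4/3$. With (8) and $\lambda^{-2}\le N$, this gives
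$$\|\tilde h\|_{\nu^T}\le(2NQ)^{1/s}\,\delta\Big(\sum_ut_u^s\Big)^{1/s'}\le(2NQ\delta)^{1/s}\le(2\beta N^{1+\gamma})^{1/s}\le\sqrt{2\beta N}.$$
Hence $\|w^T\|_{\nu^T}\le5\sqrt{\beta N}\le5A^2\rho^{3/2}/\lambda\le K\ell$.

*Step 4: The tail of $Gw^T$.* The vector $w^T-w$ is $h$ with independent random signs. Put $\zeta=G(w^T-w)$. By Hoeffding's inequality,
$$\Pr(|\zeta_u|>t)\le4e^{-t^2/(4\mu^2)}.$$
Integrating and using $2\mu\le\lambda$ gives $\mathbb E_T(|\zeta_u|-\lambda)_+^s\le8\lambda^s\rho^{-A^2/4}$. Since $A\ge20$ and $\rho\ge2$,
$$\mathbb E_TE_\lambda(\zeta)\le8N\lambda^2\rho^{-A^2/4}\le8A^2\rho^{2-A^2/4}\le1/\beta.$$

From $Gw^T=y-h+\tilde h+\zeta$ and (8),
$$\big(|(Gw^T)_u|-2\lambda\big)_+\le2t_u+|h_u|+(|\zeta_u|-\lambda)_+.$$
Also $\sum_u|h_u|^s\le1$ and $1/(Q\lambda^{2\gamma})=\delta/\beta\le1/\beta$. Together with (8), these bounds give
$$\mathbb E_TE_{2\lambda}(Gw^T)\le C/\beta.\tag{11}$$

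*Step 5: Conclusion.* We have $\mu^2\ell^2\log K=4\log(A\rho)/(A^2\log\rho)\le8/A$. For good $T$, the Cauchy-Schwarz inequality and (6) give
$$|\langle h^T,Gw^T\rangle|\le12\lambda\|h\|_1+\Big[\frac C\gamma\Big(\frac8A+K^\gamma E_{2\lambda}(Gw^T)\Big)\Big]^{1/2}.$$
For bad $T$, the same quantity is at most $\mu\|h\|_1\ell\le1/\mu\le\sqrt N$.

Average over $T$, using (11) and $K^\gamma/\beta=1/A$. By (9) and (10),
$$1-\|\Phi h\|_2^2\le\sqrt\delta+24\lambda\|h\|_1+\frac C{\sqrt{\gamma A}}+\frac2{\sqrt N}.$$
The second term is at most $\eta/4$. Choose $A$ so that the third is at most $\eta/4$. For large $N$, the first and fourth are also at most $\eta/4$. ■

## V. Expurgated Delsarte-Goethals Frames

*Theorem 5.1:* Fix $r\ge0$ and $0<\epsilon<1$. There is $c=c(r,\epsilon)>0$ with the following property. Let $N\ge2M$, and let $\Phi$ be a union of bases from the EDGF of order $r$, with at least $N^{1+\epsilon}$ columns. Let $X$ be a uniformly random set of $N$ of these columns. Then:

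I. With probability at least $1-1/N$, basis pursuit with $\Phi_X$ satisfies (1) for every $\alpha$, every $e$ with $\|e\|_2\le\tau$, and every
$$1\le k\le c\,M/\log(N/M).$$

II. If $\Phi$ consists of $\lceil N^{1+\epsilon}/M\rceil$ bases, then $\Phi_X$ and its adjoint can be applied in $O(N^{1+\epsilon}\log M)$ operations.

III. If any $M\times N$ matrix and any decoder satisfy (1) for all $\alpha$ when $\tau=0$, then $k\le C\max\{1,M/\log(N/M)\}$.

*Proof:*

I. Apply Theorem 4.1 with $\eta=1/2$ and $\mu=2^r/\sqrt M$. Then $\rho=4^rN/M\ge2$ and $\log\rho\le(2r+1)\log(N/M)$. Now use Lemma 2.1.

II. Pad the input with zeros. Each basis then costs at most one fast Hadamard transform and one diagonal multiplication.

III. The decoder must map $0$ to $0$. So every null vector satisfies $\|h\|_2\le\|h\|_1/\sqrt k$, and Theorem 2.1 applies. ■

The Kerdock frame alone therefore covers every $N$ from $2M$ to $M^{2-\epsilon'}$, for any fixed $\epsilon'>0$. Frames of higher order cover every polynomial redundancy.

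Theorem 4.1 discards most of the columns. The next result shows that some such hypothesis is needed. If a constant fraction is kept, the combs supported on small self-orthogonal codes survive. Small subspaces play a similar role in [9].

*Proposition 5.1:* Fix $R$ and $0<p<1$ with $pR\ge8$. Let $\Phi$ consist of the standard basis and $R$ other bases of an EDGF. Keep each column independently with probability $p$. With probability at least $\frac12-o(1)$ as $m\to\infty$, some $o(M)$-sparse vector $h\ne0$ on the kept columns has $\|\Phi h\|_2\le\frac12\|h\|_2$. In particular, (7) then fails for every fixed $\eta<1/2$ and $\mu=O(M^{-1/2})$.

*Proof:* Let $P_1,\dots,P_R$ define the bases, and put $d=\lfloor\frac12\log_2m\rfloor$. Choose a subspace $V\subseteq\mathbb F_2^m$ of dimension $d$ such that $v^\top P_jv'$ is even for all $v,v'\in V$ and all $j$. This can be done greedily for large $m$, since each new basis vector must satisfy at most $Rd$ linear conditions.

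There are $M/2^d$ cosets of $V$, and $p^{2^d}M/2^d\to\infty$. So with probability $1-o(1)$, all the standard basis vectors indexed by some coset are kept. Let $z$ be the indicator of that coset, normalized to unit length.

By (2), the restriction of $\varphi_{P_j,b}$ to the coset is a multiple of a character of $V$. Thus $z=\sum_bc_{j,b}\varphi_{P_j,b}$ has exactly $M/2^d$ nonzero coefficients for each $j$.

Let $h$ equal $z$ on the standard basis and $-c_{j,b}/(pR)$ on the other kept columns. Then $h$ is $o(M)$-sparse and $\|h\|_2\ge1$. Given the coset,
$$\mathbb E\|\Phi h\|_2^2=\frac{1-p}{pR}\le\frac18.$$
Markov's inequality completes the proof. ■

## VI. Deterministic Expurgation

For a few Kerdock bases, the columns to be deleted can be found explicitly. We use the linear version of the expanders of Guruswami, Umans and Vadhan [23].

*Theorem 6.1 (Linear lossless expanders; see [24]):* For every $a>0$ there is $C_a$ such that, for $m\ge2$ and $1\le n\le2^m$, one can explicitly construct linear maps $F_1,\dots,F_t:\mathbb F_2^m\to\mathbb F_2^{m'}$ with
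$$t\le m^{C_a},\qquad m'\le(1+a)\log_2n+C_a\log m.$$
Every set $S\subseteq\mathbb F_2^m$ with $|S|\le n$ satisfies $\sum_l|F_l(S)|\ge\frac9{10}t|S|$.

For two bases, the next theorem follows directly from the way these maps are used in [24]. With more bases, the added step is to isolate one basis from all the others.

*Theorem 6.2:* For every $0<\xi<1$ there is $c>0$ such that the following holds for all large odd $m$. Let $\Phi$ be a union of $R$ bases of the EDGF of order $0$, where $2\le R\le cm/\log m$. In deterministic time polynomial in $M$, one can delete at most a fraction $1/m$ of the columns so that noiseless basis pursuit recovers every $M^{1-\xi}$-sparse vector on the remaining columns.

*Proof:* Put $k=\lfloor M^{1-\xi}\rfloor$, and apply Theorem 6.1 with $a=\xi/2$ and $n=2k$. For large $m$, each $\ker F_l$ has dimension at least $\xi m/2$. Put $d=\lceil\log_2(m^2t)\rceil$, and choose $c$ so that $2Rd\le\xi m/2$.

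*Step 1: Shifts.* For $v=(a,a')\in\mathbb F_2^{2m}$, define
$$(W_vf)(x)=(-1)^{a'^\top x}f(x\oplus a).$$
These unitary operators satisfy $W_vW_{v'}=\pm W_{v+v'}$ and $\operatorname{tr}W_v=0$ for $v\ne0$. Commuting with a given $W_{v'}$ is one linear condition on $v$.

Write $\varphi_{j,b}$ for the columns of basis $j$. By (2), $W_v\varphi_{j,b}$ is a unimodular multiple of $\varphi_{j,b+\pi_j(v)}$. Here $\pi_j(v)=a'+Pa$ for the basis defined by $P$, and $\pi_j(v)=a$ for the standard basis. Differences of Kerdock matrices are nonsingular, so $\pi_j$ maps $\ker\pi_{j'}$ bijectively onto $\mathbb F_2^m$ whenever $j'\ne j$.

*Step 2: The deleted columns.* Fix a basis $j$ and a map $F_l$. Choose $d$ vectors from each $\ker\pi_{j'}$ with $j'\ne j$, subject to two conditions. The operators $W_v$ of all the chosen vectors must commute, and their images $\pi_j(v)$ must be linearly independent elements of $\ker F_l$. A greedy choice succeeds because $\dim\ker F_l\ge2Rd$.

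Multiply each chosen $W_v$ by $1$ or $\mathrm i$ to obtain an involution $T_v$. Let
$$\Pi=\prod_v\frac{I+T_v}2,$$
and let $\Pi_{j'}$ be the product of the $d$ factors that come from $\ker\pi_{j'}$. The projection $\Pi_{j'}$ is diagonal in basis $j'$ and has trace $M/2^d$. Delete the $M/2^d$ columns of basis $j'$ that it fixes. Then $\Pi$ annihilates all the remaining columns outside basis $j$.

Do this for every pair $(j,l)$. Each basis loses at most $RtM/2^d\le M/m$ columns.

*Step 3: Null vectors.* Let $h$ be a null vector on the remaining columns. Let $x\in\mathbb C^M$ be its part in basis $j$, extended by zeros. For the projection $\Pi$ attached to $(j,l)$ we have $\Pi\sum_bx_b\varphi_{j,b}=0$.

Expand the product that defines $\Pi$, and pair the result with $\varphi_{j,b}$. The terms shift $b$ by distinct elements of $\ker F_l$. Hence, for all $b$ and $l$,
$$|x_b|\le\sum_{b'\ne b,\ F_l(b')=F_l(b)}|x_{b'}|.\tag{12}$$

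The rest follows the expander argument of [25]. Order the coordinates by decreasing modulus, and cut them into blocks $S_0,S_1,\dots$ of size $k$, the last possibly smaller. Give the pair $(b,l)$ the weight $|x_b|$. Call it *repeated* if some earlier $b'$ has $F_l(b')=F_l(b)$.

The first $n'\le k$ coordinates give at most $tn'/10$ repeated pairs. By partial summation, the repeated pairs from $S_0$ have total weight at most $t\|x_{S_0}\|_1/10$.

For $i\ge1$, expansion of $S_0\cup S_i$ shows that at most $tk/5$ pairs from $S_i$ have $F_l(b)\in F_l(S_0)$. Each of these has weight at most $\|x_{S_{i-1}}\|_1/k$.

Summing (12) over the pairs from $S_0$ that are not repeated gives
$$\tfrac9{10}\|x_{S_0}\|_1\le\tfrac1{10}\|x_{S_0}\|_1+\tfrac15\|x\|_1.$$
So $\|x_{S_0}\|_1\le\frac14\|x\|_1$. Summing over the bases, every set $S$ of at most $k$ columns has $\|h_S\|_1\le\frac14\|h\|_1$.

If $\alpha$ is supported on $S$ and $h\ne0$, it follows that $\|\alpha+h\|_1\ge\|\alpha\|_1+\frac12\|h\|_1>\|\alpha\|_1$. ■

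## VII. Conclusion

The Dirac combs that limit the worst-case performance of Delsarte-Goethals frames can be removed by discarding columns. Keeping $N$ random columns out of at least $N^{1+\epsilon}$ raises the worst-case sparsity from order $\sqrt M$ to the optimal order $M/\log(N/M)$. The proof uses only coherence.

Two limitations remain. Theorem 4.1 is a lower bound, which suffices for stable recovery, and it does not assert the upper restricted isometry inequality. Also, the optimal order is obtained by a random choice of columns. Our deterministic rule handles only $O(\log M/\log\log M)$ bases, treats noiseless recovery, and loses a factor $M^\xi$. We have not found an explicit expurgation of the full frame.
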